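\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\DeclareMathOperator{\card}{card}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}

\title{\bf A short proof of the asymptotic optimality of block quantization
for Gaussian processes with at most polynomial eigenvalue decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luschgy, Pag\`es and Wilbertz proved that a block quantization of the
Karhunen-Lo\`eve expansion of a centered Gaussian vector in a Hilbert space is
asymptotically optimal in $L^2$ if the covariance eigenvalues are regularly
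varying with index $-b<-1$. We give a short, self-contained proof. Its main step
is an explicit bound for the quantization error of $\Normal(0,I_l)$, valid for
all $l\ge2$ and all codebook sizes, which follows from the mean value property
of the harmonic function $|y|^{2-l}$. Neither Zador's theorem nor the asymptotics
of the minimal error is needed. The proof only requires the eigenvalues to be
bounded below by a constant times a negative power of their index.
\end{abstract}

\bigskip
\noindent{\em MSC: 60G15, 60E99, 94A34.}

\section{Introduction}

To quantize a stochastic process is to replace its path by one of finitely many
functions chosen in advance. We consider this problem for the mean square error
in a real separable Hilbert space $(H,\langle\cdot,\cdot\rangle)$ with norm
$\|\cdot\|$. If $X$ is a square integrable random vector in $H$ and $n\in\N$, put
\begin{equation}
e_n(X):=\inf\Big\{\big(\E\min_{a\in\alpha}\|X-a\|^2\big)^{1/2}:
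\alpha\subset H,\ 1\le\card(\alpha)\le n\Big\}.
\end{equation}
We use the same notation with the law of $X$ in place of $X$. The competing sets
$\alpha$ are the $n$-quantizers, and those attaining the infimum are called
optimal. An $\alpha$-quantization of $X$ is a point of $\alpha$ nearest to $X$,
chosen as a Borel function of $X$. Any random vector $\hat X$ with at most $n$
values satisfies $\E\|X-\hat X\|^2\ge e_n(X)^2$.

We write $a_n\sim b_n$ if $a_n/b_n\to1$, $[x]$ for the integer part of $x$, and
$|\cdot|$ for the Euclidean norm. A positive measurable function $\varphi$ on a
half-line is regularly varying with index $-b$ if
$\varphi(cx)/\varphi(x)\to c^{-b}$ as $x\to\infty$ for each $c>0$.

From now on $X$ is centered Gaussian and its covariance operator has infinitely
many nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, with orthonormal
eigenvectors $u_1,u_2,\dots$. Recall that $\sum_j\lambda_j<\infty$. For regularly
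varying eigenvalues the minimal error was determined by Luschgy and Pag\`es.

\begin{Thm}[\cite{LP04}]\label{thm:rate}
Suppose that $\lambda_j\sim\varphi(j)$, where $\varphi$ is decreasing and
regularly varying with index $-b<-1$, and put $\psi(x):=1/(x\varphi(x))$. Then
\[
e_n(X)^2\sim\Big(\frac b2\Big)^{b-1}\frac{b}{b-1}\,\psi(\log n)^{-1}
\quad\mbox{as } n\to\infty.
\]
\end{Thm}

The main theorem of Luschgy, Pag\`es and Wilbertz \cite[Theorem 2]{LPW}, which
also appears in the preprint \cite{LP05}, states that under the same hypothesis
this rate and constant are attained by quantizing blocks of about
$(\log n)^\vartheta$ Karhunen-Lo\`eve coefficients separately, where
$0<\vartheta<1$. Their proof computes the asymptotics of an upper bound for the
error of the scheme and compares it with Theorem~\ref{thm:rate}, whose lower half
comes from rate-distortion theory. It needs the asymptotic number of quantized
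coefficients and, above all, the fact that
\begin{equation}\label{eq:C}
C(l):=\sup_{k\ge1}k^{2/l}e_k(\Normal(0,I_l))^2\sim l\quad\mbox{as } l\to\infty.
\end{equation}
The difficulty in (\ref{eq:C}) is the uniformity in $k$. It is obtained in
stages. Zador's theorem and the behaviour of Zador's constant in high dimension
(see \cite{GL}) describe the limit $k\to\infty$. A further argument
\cite[Proposition 4.4]{LP04} gives $\liminf C(l)/l=1$. A subadditivity argument,
attributed in \cite{LPW} to Dereich, turns this into a limit. For later work on
constructive schemes see \cite{JL,LP14}.

We prove the theorem of \cite{LPW}, for the same scheme and the same parameters,
without any of these results. There are two simplifications. First, we draw a
random codebook from a density containing the factor $|y|^{2-l}$. This function is
harmonic, so its integral over any ball avoiding the origin is known exactly, and
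one computation treats all $k$ at once. Second, we compare the error of the scheme
with $e_n(X)$ at each fixed $n$. The discrepancy is controlled by a telescoping
sum, so the asymptotics of neither quantity has to be found. As a result, regular
variation can be weakened to
\begin{equation}\label{eq:poly}
\lambda_j\ge c\,j^{-B}\quad\mbox{for all } j\ge1,\mbox{ with some constants } c,B>0.
\end{equation}
To see that this is weaker, note that under the hypothesis of
Theorem~\ref{thm:rate} we have $\lambda_j/\lambda_{2j}\to2^b$. Hence
$\lambda_j\le2^B\lambda_{2j}$ for some $B>0$ and all $j$. Iterating
$\lceil\log_2(k/j)\rceil$ times gives
\begin{equation}\label{eq:doubling}
\lambda_j\le(2k/j)^B\lambda_k,\qquad 1\le j\le k,
\end{equation}
and the case $j=1$ is (\ref{eq:poly}).

The other ingredients are classical. Random codebooks go back to Shannon and, for
the quantization error, to Zador \cite{Z} and Pierce (see \cite{GL}). Spherically
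symmetric ones are studied in detail by Pronzato and Zhigljavsky \cite{PZ}. We are
not aware of an earlier use of the harmonic factor. Our lower bound is Kolmogorov's
water-filling bound \cite{K}, which is also the one used in \cite{LP04}. We
verify it directly, in the dual form familiar from rate-distortion theory
\cite{B}; a related duality argument for codebooks appears in \cite{GoL}. Dereich
\cite{D} showed that the water-filling bound is asymptotically sharp well beyond
the regularly varying case, so we claim nothing new about the asymptotics of
$e_n(X)$ itself.

Section~\ref{sec:main} recalls the scheme and contains the whole proof of its
asymptotic optimality. In Section~\ref{sec:appl} the same estimates yield, for
regularly varying eigenvalues, Theorem~\ref{thm:rate} and a speed of convergence.
We end with examples.

\section{Asymptotically optimal block quantizers}\label{sec:main}

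The scheme of \cite{LPW} is built on the Karhunen-Lo\`eve expansion
\[
X=\sum_{j\ge1}\lambda_j^{1/2}\xi_ju_j,
\]
in which the $\xi_j=\langle X,u_j\rangle/\lambda_j^{1/2}$ are independent standard
normal variables. Take $m,l,n_1,\dots,n_m\in\N$ with $n_1\cdots n_m\le n$. For
$j\ge1$ denote the $j$th block of length $l$ and its largest eigenvalue by
\[
\xi^{(j)}:=(\xi_{(j-1)l+1},\dots,\xi_{jl}),\qquad \nu_j:=\lambda_{(j-1)l+1}.
\]
For $j\le m$ choose any optimal $n_j$-quantizer $\alpha_j\subset\R^l$ of
$\Normal(0,I_l)$ (they exist, see \cite{GL}), and let $\hat\xi^{(j)}$ be an
$\alpha_j$-quantization of $\xi^{(j)}$. The random vector
\begin{equation}\label{eq:scheme}
\hat X^n:=\sum_{j=1}^m\sum_{k=1}^l\lambda_{(j-1)l+k}^{1/2}\,\hat\xi^{(j)}_k\,u_{(j-1)l+k}
\end{equation}
takes at most $n$ values. The $u_j$ are orthonormal, so, as in \cite{LPW},
\begin{align}
\E\|X-\hat X^n\|^2
&=\sum_{j=1}^m\sum_{k=1}^l\lambda_{(j-1)l+k}\,\E\big(\xi^{(j)}_k-\hat\xi^{(j)}_k\big)^2
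+\sum_{j>ml}\lambda_j\nonumber\\
&\le\sum_{j=1}^m\nu_j\,e_{n_j}(\Normal(0,I_l))^2+\sum_{j>ml}\lambda_j.\label{eq:pyth}
\end{align}
Given $\vartheta\in(0,1)$, the parameters prescribed in \cite{LPW} are
\begin{align}
l&:=\big[(\max\{1,\log n\})^\vartheta\big],\label{eq:l}\\
m&:=\max\Big\{k\ge1:\ n^{1/k}\nu_k^{l/2}\Big(\prod_{j=1}^k\nu_j\Big)^{-l/(2k)}\ge1\Big\},\label{eq:m}\\
n_j&:=\Big[n^{1/m}\nu_j^{l/2}\Big(\prod_{i=1}^m\nu_i\Big)^{-l/(2m)}\Big],\qquad 1\le j\le m.\label{eq:nj}
\end{align}
The condition in (\ref{eq:m}) says that $\prod_{j\le k}(\nu_j/\nu_k)^{l/2}\le n$.
It holds for $k=1$ and fails for large $k$, so $m$ is well defined. Define the
{\em water level} $w>0$ by
\begin{equation}\label{eq:w}
\prod_{j=1}^m(\nu_j/w)^{l/2}=n,\qquad\mbox{that is,}\qquad
l\sum_{j=1}^m\log\frac{\nu_j}{w}=2\log n.
\end{equation}
Since the condition holds for $k=m$ and fails for $k=m+1$, we have
\begin{equation}\label{eq:level}
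\nu_{m+1}<w\le\nu_m .
\end{equation}
Formula (\ref{eq:nj}) now reads $n_j=[(\nu_j/w)^{l/2}]$. In particular $n_j\ge1$
and $n_1\cdots n_m\le n$.

\begin{Thm}\label{thm:main}
Assume (\ref{eq:poly}), which holds in particular under the hypothesis of
Theorem~\ref{thm:rate}. Let $\vartheta\in(0,1)$ and let $\hat X^n$ be given by
(\ref{eq:scheme}) and (\ref{eq:l})--(\ref{eq:nj}). Then
\[
\big(\E\|X-\hat X^n\|^2\big)^{1/2}\sim e_n(X)\quad\mbox{as } n\to\infty.
\]
\end{Thm}

The main step is the following bound for a single block.

\begin{Pro}\label{pro:block}
For all integers $l\ge2$ and $k\ge1$,
\[
e_k(\Normal(0,I_l))^2\le(l+2)\Big(\frac{2l+4}{k}\Big)^{2/l}.
\]
\end{Pro}

\begin{proof}
Let $v$ be the volume of the unit ball of $\R^l$, put $t:=1/(4l+8)$, and set
\[
g(y):=\frac{2t}{lv}\,|y|^{2-l}e^{-t|y|^2},\qquad y\in\R^l\setminus\{0\}.
\]
In polar coordinates, $\int g=\int_0^\infty2tr\,e^{-tr^2}dr=1$. Fix $x\ne0$. For
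$0<r<|x|$ the closed ball $B(x,r)$ lies in $\{0<|y|\le2|x|\}$. The function
$|y|^{2-l}$ is harmonic off the origin, so its average over this ball is
$|x|^{2-l}$. Therefore
\begin{equation}\label{eq:ball}
\int_{B(x,r)}g(y)\,dy\ge\frac{r^l}{h(x)},\qquad\mbox{where}\quad
h(x):=\frac{l}{2t}\,|x|^{l-2}e^{4t|x|^2}.
\end{equation}
Letting $r\uparrow|x|$ shows that $|x|^l\le h(x)$.

Let $Y_1,\dots,Y_{k-1}$ be independent with density $g$, and let $R(x)$ be the
distance from $x$ to the random $k$-quantizer $\{0,Y_1,\dots,Y_{k-1}\}$. Then
$R(x)\le|x|$, and by (\ref{eq:ball})
\[
\E R(x)^l=\int_0^{|x|^l}\Prob\big(R(x)^l>s\big)\,ds
\le\int_0^{h(x)}\Big(1-\frac{s}{h(x)}\Big)^{k-1}ds=\frac{h(x)}{k}.
\]
As $l\ge2$, Jensen's inequality gives $\E R(x)^2\le(h(x)/k)^{2/l}$. Now let $Z$
have law $\Normal(0,I_l)$ and be independent of the $Y_i$. We have $\E|Z|^2=l$ and
$\E e^{4t|Z|^2}=(1-8t)^{-l/2}$. By Fubini's theorem and H\"older's inequality,
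\begin{align*}
e_k(Z)^2\le\E R(Z)^2
&\le\Big(\frac{l}{2tk}\Big)^{2/l}\,
\E\Big(\big(|Z|^2\big)^{1-2/l}\big(e^{4t|Z|^2}\big)^{2/l}\Big)\\
&\le\Big(\frac{l}{2tk}\Big)^{2/l}\frac{l^{1-2/l}}{1-8t}
=(l+2)\Big(\frac{2l+4}{k}\Big)^{2/l}.\qedhere
\end{align*}
\end{proof}

Since $e_1(\Normal(0,I_l))^2=l$, this proves (\ref{eq:C}) in the sharper form
$l\le C(l)\le l+2\log l+O(1)$. Next comes the water-filling bound.

\begin{Lem}\label{lem:lower}
For all $n,d\in\N$ and every real number $w\ge\lambda_{d+1}$,
\[
e_n(X)^2\ge dw+\sum_{j>d}\lambda_j-w\Big(2\log n-\sum_{j=1}^d\log\frac{\lambda_j}{w}\Big).
\]
\end{Lem}

\begin{proof}
Put $V:=w\sum_{j\le d}\xi_j^2+\sum_{j>d}\lambda_j\xi_j^2$, so that
$\E V=dw+\sum_{j>d}\lambda_j$. Let $a\in H$ and $a_j:=\langle a,u_j\rangle$. By
Bessel's inequality, $(V-\|X-a\|^2)/(2w)$ is at most the a.s.\ convergent sum of
the independent variables
\[
T_j:=\frac{\xi_j^2}{2}-\frac{(\lambda_j^{1/2}\xi_j-a_j)^2}{2w}\quad(j\le d),
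\qquad
T_j:=\frac{2a_j\lambda_j^{1/2}\xi_j-a_j^2}{2w}\quad(j>d).
\]
For $j\le d$ the first term cancels the exponent of the normal density, and
$\E e^{T_j}=(w/\lambda_j)^{1/2}$. For $j>d$ we have
$\E e^{T_j}=\exp\big(a_j^2(\lambda_j-w)/(2w^2)\big)\le1$. Hence, for every
$n$-quantizer $\alpha$, Jensen's inequality and Fatou's lemma give
\[
\exp\frac{\E V-\E\min_{a\in\alpha}\|X-a\|^2}{2w}
\le\sum_{a\in\alpha}\E\exp\frac{V-\|X-a\|^2}{2w}
\le n\prod_{j=1}^d\Big(\frac{w}{\lambda_j}\Big)^{1/2}.
\]
Take logarithms and then the infimum over $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n$ be so large that $l\ge2$, let $w$ be the water level, and put
\[
d:=ml,\qquad L:=\log\frac{\lambda_1}{\lambda_{d+1}},\qquad
D:=dw+\sum_{j>d}\lambda_j,\qquad
\kappa_l:=\Big(1+\frac2l\Big)(4l+8)^{2/l}.
\]
We claim that
\begin{equation}\label{eq:sandwich}
\Big(1-\frac{lL}{d}\Big)D\ \le\ e_n(X)^2\ \le\ \E\|X-\hat X^n\|^2\ \le\ \kappa_lD.
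\end{equation}
The middle inequality holds because $\hat X^n$ has at most $n$ values. Since
$[x]\ge x/2$ for $x\ge1$, we have $n_j\ge\frac12(\nu_j/w)^{l/2}$. Thus
Proposition~\ref{pro:block} gives $\nu_j\,e_{n_j}(\Normal(0,I_l))^2\le\kappa_l\,lw$,
and the last inequality follows from (\ref{eq:pyth}) and $\kappa_l\ge1$. The
eigenvalues of the $j$th block lie between $\nu_{j+1}$ and $\nu_j$, so by
(\ref{eq:w})
\begin{equation}\label{eq:tele}
0\le2\log n-\sum_{i=1}^d\log\frac{\lambda_i}{w}
\le l\sum_{j=1}^m\log\frac{\nu_j}{\nu_{j+1}}=lL.
\end{equation}
By (\ref{eq:level}), $w>\nu_{m+1}=\lambda_{d+1}$. Hence Lemma~\ref{lem:lower} gives
$e_n(X)^2\ge D-wlL$, and the first inequality follows from $w\le D/d$.

Now let $n\to\infty$. Then $l\to\infty$, so $\kappa_l\to1$. By (\ref{eq:w}) and
(\ref{eq:level}), $2\log n\le dL=d\log(\lambda_1/\lambda_{d+1})$, which forces
$d\to\infty$. It also gives $l\le(\log n)^\vartheta\le(dL)^\vartheta$. Finally
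$L=O(\log d)$ by (\ref{eq:poly}), so
\[
\frac{lL}{d}\le\frac{L^{1+\vartheta}}{d^{1-\vartheta}}\longrightarrow0.
\]
Both middle terms of (\ref{eq:sandwich}) are therefore equivalent to $D$.
\end{proof}

Only the last step used (\ref{eq:poly}). The inequalities (\ref{eq:sandwich})
hold for every eigenvalue sequence and every block length $l\ge2$, provided $m$ and
the $n_j$ are given by (\ref{eq:m}) and (\ref{eq:nj}).

\section{Error rates and applications}\label{sec:appl}

This section is not needed for Theorem~\ref{thm:main}. We keep the notation of
its proof.

\subsection{Regularly varying eigenvalues}

Theorem~\ref{thm:rate} has not been used so far. It can now be recovered by
evaluating $D$, a standard computation with regularly varying functions
(compare \cite{LP04}). We use Karamata's theorem \cite[Section 1.5]{BGT}: if
$\varphi$ is regularly varying with index $-b<-1$, then
$\int_x^\infty\varphi(y)\,dy\sim x\varphi(x)/(b-1)$ as $x\to\infty$.

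\begin{proof}[Proof of Theorem \ref{thm:rate}]
Fix $\vartheta\in(0,1)$. We have shown that $e_n(X)^2\sim D$, $d\to\infty$ and
$lL/d\to0$. As $L\to\infty$, also $l/d\to0$. Since $\varphi$ is monotone and
regularly varying, $\lambda_j/\lambda_d\to s^{-b}$ whenever $j/d\to s>0$. By
(\ref{eq:level}), $\lambda_{d+1}<w\le\lambda_{d-l+1}$, and so
$w\sim\lambda_d\sim\varphi(d)$. Dividing (\ref{eq:tele}) by $d$, we get
\begin{equation}\label{eq:dim}
\frac{2\log n}{d}=\int_0^1\log\frac{\lambda_{\lceil sd\rceil}}{\lambda_d}\,ds+o(1)
\longrightarrow\int_0^1b\log\frac1s\,ds=b.
\end{equation}
Here dominated convergence applies because, by (\ref{eq:doubling}), the integrand
lies between $0$ and $B\log(2/s)$. By monotonicity of $\varphi$ and Karamata's
theorem, $\sum_{j>d}\lambda_j\sim d\varphi(d)/(b-1)$. Hence
\[
D\sim\frac{b}{b-1}\,d\varphi(d)
\sim\frac{b}{b-1}\Big(\frac2b\Big)^{1-b}\psi(\log n)^{-1}.\qedhere
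\]
\end{proof}

Relation (\ref{eq:dim}) is the formula $ml\sim2\log n/b$ quoted as Lemma~2 in
\cite{LPW}. It turns (\ref{eq:sandwich}) into a speed of convergence.

\begin{Cor}\label{cor:speed}
Under the hypothesis of Theorem~\ref{thm:rate}, for each $\vartheta\in(0,1)$,
\[
1\le\frac{\E\|X-\hat X^n\|^2}{e_n(X)^2}
\le1+O\Big(\frac{\log\log n}{(\log n)^{\min\{\vartheta,1-\vartheta\}}}\Big)
\quad\mbox{as } n\to\infty.
\]
\end{Cor}

\begin{proof}
For large $n$ the ratio is at most $\kappa_l/(1-lL/d)$. We have
$\kappa_l=1+O(l^{-1}\log l)$, $l\sim(\log n)^\vartheta$, $d\sim2\log n/b$ and
$L=O(\log d)$.
\end{proof}

This upper bound is smallest for $\vartheta=1/2$. We do not claim that it is sharp.

\subsection{Application to Brownian motion and Riemann-Liouville processes}

Let $H=L^2([0,T],dt)$, let $W$ be a standard Brownian motion, and for $\rho>0$ let
$X^\rho_t=\int_0^t(t-s)^{\rho-1/2}\,dW_s$, so that $X^{1/2}=W$. The eigenvalues
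satisfy
\[
\lambda_j\sim T^{2\rho+1}\,\Gamma(\rho+1/2)^2\,(\pi j)^{-(2\rho+1)};
\]
this is derived in \cite[Section 3]{LPW} from a theorem of Vu and Gorenflo.
Corollary~\ref{cor:speed} applies with $b=2\rho+1$. With blocks of length
$[\sqrt{\log n}\,]$, the squared error of the scheme thus exceeds the minimum by a
factor of at most $1+O(\log\log n/\sqrt{\log n})$.

\subsection{Application to eigenvalues without regular variation}

Let $\lambda_j=4^{-k}$ for $2^k\le j<2^{k+1}$, $k\ge0$. Such eigenvalues arise for
a Gaussian series in the Haar system whose variances depend only on the scale.
Here $\lambda_{2^k-1}/\lambda_{2^k}=4$ for all $k\ge1$, so the hypothesis of
Theorem~\ref{thm:rate} fails. However, $\lambda_j\ge j^{-2}$, and
Theorem~\ref{thm:main} shows that the scheme is still asymptotically optimal for
every $\vartheta\in(0,1)$.

\end{document}
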